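# How Much Can Materialization Help? The Limits of Precomputation for Inference with Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact inference on a Bayesian network can be accelerated by storing precomputed results. Existing methods optimize what to store for one inference algorithm. We bound what any method can gain. For a query workload and a space budget $S$, let $b$ be the size of the largest set of variables that contains at most $S$ of the queries. We prove that on every network with soft evidence and $N$ table entries, storing $S$ arbitrary numbers lowers the arithmetic cost of inference by a factor of at most $N^{O(b+1)}$. A gain exponential in $b$ is attainable. For queries on a fixed number $r$ of variables, the largest possible speed-up is therefore exponential in $S^{1/r}$, up to a logarithmic factor in the exponent. We also prove a version for data structures that store bits. Under a hypothesis on the hardness of unsatisfiability, it shows that fast $r$-variable queries on $n$-node networks require $n^{r-o(1)}$ bits, nearly one per query, even with unlimited preprocessing time.

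## I. Introduction

A probabilistic model is typically learned once and queried many times, so it is natural to move work from query time to a preprocessing phase. For Bayesian networks, Aslay, Ciaperoni, Gionis and Mathioudakis [1] made this an optimization problem: given a workload and a space budget, materialize the factors of variable elimination that save the most time. Their solution is optimal for a fixed elimination order and one type of factor.

What could be gained without these restrictions? One might tune the order to the workload, use junction trees or circuits, or store numbers with no probabilistic meaning. Counting gives no obstacle. A sparse network on $n$ variables has about $n^r$ marginals on $r$ variables, but they are all functions of $O(n)$ parameters. Conceivably, $O(n)$ well-chosen numbers make all of them easy to evaluate.

We show that this cannot happen unless the network was comparatively easy to begin with. The proof rests on two observations. First, if $S$ stored numbers serve more than $S$ queries, then one of the answers can be computed from the others, without the stored numbers. Second, by reweighting the evidence, such a dependency expresses a marginal on many variables through marginals on fewer variables. A short list of small marginals then suffices to update itself as the tables of the network are changed one at a time.

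We obtain the following results.

- For every network, workload and budget, the speed-up from any arithmetic materialization scheme is at most $N^{O(b+1)}$, where the *width* $b$ depends only on the workload and the budget. No complexity assumption is used. (Section IV)
- For every workload closed under subsets, with queries on at most $r$ variables, some model attains a speed-up of $\Omega(2^b/(n+2^r))$. (Section IV)
- A corresponding bound holds for arbitrary data structures over bits. It gives a conditional space lower bound of $n^{r-o(1)}$ for ordinary networks of in-degree two. (Section V)
- The arithmetic bound extends to networks without evidence, at a loss in the query size, and to expected query cost. (Section V)

## II. Related work

Junction trees [3], their indexed variants [4], and the workload-aware methods of [1], [2] are particular materialization schemes. Their guarantees compare choices within one family of stored tables. Darwiche [5] showed that marginals are derivatives of a single network polynomial, which is the viewpoint we take. Broadrick et al. [6] convert efficient real-RAM algorithms for soft-evidence queries into circuits for that polynomial, in a setting with no evidence-dependent precomputation.

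The closest lower bounds for unlimited preprocessing come from knowledge compilation [7] and from Gajulapalli et al. [8]. These arguments fix one instance and use its data structure as nonuniform advice. They do not apply when there are polynomially many queries and the query time exceeds their number, since the table of all answers is then itself admissible advice. Other space bounds start from conjectures about data structures [9]. We know of no earlier bound on the benefit of arbitrary precomputation that applies to each network and workload.

Several of our tools are borrowed. Moving a small window of known values along a path is the method of Gopalan et al. [10] for functions of low sensitivity. Guo et al. [11] reconstruct a polynomial from a relation among its derivatives, at a cost exponential in the number of variables. Lemma 4 treats a condition of the kind that defines Raz's elusive functions [12]. It combines the hybrid argument of Kabanets and Impagliazzo [13] with Bürgisser's perturbation of multiple roots [14]. Section V-A uses prediction along random curves, as in Shaltiel and Umans [15], the hashing test of Goldwasser and Sipser [16], and averages given as advice, as in Feigenbaum and Fortnow [17]. The new ingredients are the width, the reweighting step of Lemma 1, and the resulting removal of the preprocessing phase.

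## III. Setting and problem statement

**Networks and queries.** Fix a directed acyclic graph on variables $X_1,\dots,X_n$, each with a finite domain of size at least two. Each variable has a conditional probability table $\theta_j$ and a likelihood vector $\lambda_j$. The latter represents soft evidence, such as the reading of a noisy sensor. These $2n$ *tables* have $N\ge 4n$ entries in total. The input $u$ is the vector of their $k\le N$ free entries, with one entry of each conditional distribution omitted.

An *assignment* $y$ gives values to a set of variables, its *scope*. We write $y_A$ for its restriction to $A$. The answer to the query $y$ is

$$
Z_u(y)=\sum_{x\text{ extending }y}\mu(x)\prod_{j=1}^n\theta_j(x_j\mid x_{\mathrm{pa}(j)})\,\lambda_j(x_j).
$$

For an ordinary network $\mu=1$, and $Z_u(y)$ is the joint probability of $y$ and the evidence. We allow any fixed real function $\mu$, which stands for a part of the model that never varies. Each $Z_u(y)$ is a polynomial in $u$ of degree at most $N$.

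A *workload* $W$ is a family of sets of variables. It asks for $Z_u(y)$ whenever the scope of $y$ belongs to $W$. The uniform workload $W_r$ consists of all sets of size at most $r$.

**Materialization.** We put no restriction on what is stored or how it is found.

**Definition 1 (Scheme).** A scheme for $W$ with space $S\ge1$ and time $T\ge1$ consists of an arbitrary function $u\mapsto g(u)\in\mathbb R^S$ and, for each query $y$ of $W$, an algebraic computation tree of depth at most $T$ that outputs $Z_u(y)$ from $(u,g(u))$. The trees may use $+,-,\times,\div$, sign tests and real constants. Correctness is required only on some nonempty open set of inputs.

The methods of [1]–[4], run with the evidence entered, are schemes. Rounding is excluded because it lets one real number hold unlimited information. Section V-A covers bit operations.

**Cost without materialization.** Every $Z_u(y)$ is obtained from $Z_u(\emptyset)$ by setting some likelihoods to zero. A program for this one polynomial therefore answers all queries.

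**Definition 2 (Speed-up).** Let $L$ be the least $\ell$ such that $Z_u(\emptyset)$ is a coefficientwise limit of polynomials, each computed from $u$ and real constants by at most $\ell$ additions, subtractions and multiplications. The speed-up of a scheme is $L/T$.

Thus $L$ is the usual border complexity: $L$ operations answer any query to any desired precision. Like the trees of a scheme, the programs may depend on the graph but not on $u$.

**Problem 1.** Given a workload $W$ and a budget $S$, determine how large the speed-up of a scheme can be.

The answer will be given by the following parameter.

**Definition 3 (Width).** A set of variables is *light* if at most $S$ members of $W$ are subsets of it, and *heavy* otherwise. An assignment is light or heavy according to its scope. The width $b=b(W,S)$ is the largest size of a light set, and $D=D(W,S)$ is the number of light assignments.

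The empty set is light, and so is every subset of a light set. An assignment is specified by a set of likelihood entries, so

$$
2^b\le D\le\min\{(N+1)^b,\,2^N\}.
$$

If some set is heavy, then a minimal heavy set has at most $b+1$ elements and more than $S$ subsets. In that case

$$
S<2^{b+1}\le 2D. \tag{1}
$$

## IV. Algorithms

We turn a scheme into an algorithm that needs no preprocessing. Section IV-A gives the algorithm in terms of a subroutine, Section IV-B extracts the subroutine from the scheme, and Section IV-C answers Problem 1.

### A. Propagating the light marginals

**Definition 4 (Rule).** A rule for a heavy assignment $y$ is a list $A_1,\dots,A_i$ of distinct members of $W$ contained in the scope of $y$, with $1\le i\le S+1$ and $|A_1|\le\dots\le|A_i|$. A *call* to the rule at an input $v$ receives $v$ and $Z_v(y_{A_1}),\dots,Z_v(y_{A_{i-1}})$, and returns $Z_v(y_{A_i})$.

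Suppose for now that every heavy assignment has a rule that we can call. A rule relates only queries of the workload. The first lemma shows that it also yields the marginal of $y$, whose scope may be much larger.

**Lemma 1 (Reweighting).** Let $y$ be heavy, with scope $B$. Given $v$ and $Z_v(y')$ for all proper restrictions $y'$ of $y$, we can compute $Z_v(y)$ with one call and $O(S2^{|B|})$ additions and subtractions. The call is made at $\tau_y(v)$, where $\tau_y$ doubles a fixed set of likelihood entries.

*Proof.* Put $C=B\setminus A_i$, and let $\tau_y$ double $\lambda_j(y_j)$ for every $j\in C$. This multiplies the term of $x$ by $\prod_{j\in C}(1+[x_j=y_j])$. Expanding the product gives, for every $A\subseteq B$,

$$
Z_{\tau_y(v)}(y_A)=\sum_{J\subseteq C}Z_v(y_{A\cup J}). \tag{2}
$$

For $l<i$, the set $A_l$ differs from $A_i$ and is no larger, so it misses an element of $A_i$. Hence $A_l\cup J\ne B$ for all $J\subseteq C$, and the right side of (2) is known for $A=A_l$. One call now gives the left side for $A=A_i$. The corresponding right side contains $Z_v(y)$ exactly once, at $J=C$, and all its other terms are known. ∎

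The second lemma describes the effect of changing a table.

**Lemma 2 (Replacement).** Let $v'$ arise from $v$ by replacing a table $\phi$ on the variables $F$ with $\phi'$. If all entries of $\phi$ are nonzero, then

$$
Z_{v'}(y)=\sum_z\phi'(z)\,\frac{Z_v(y\cup z)}{\phi(z)},
$$

where $z$ ranges over the assignments with scope $F$ that are consistent with $y$.

*Proof.* Group the terms of $Z_v(y)$ by $x_F=z$. Every term in that group contains the factor $\phi(z)$, and only this factor changes. ∎

Fix a *base point* $u^0$ whose table entries are all nonzero. Its light marginals do not depend on the input, so they can be built into the algorithm as constants.

> **Algorithm 1.** Propagate$(u)$
>
> Constants: $u^0$, and $Z_{u^0}(y)$ for all light $y$.
>
> 1. Set $v\leftarrow u^0$.
> 2. For each of the $2n$ tables, with variable set $F$:
>    - Let $E$ be the set of consistent unions $y\cup z$, where $y$ is light and the scope of $z$ is a subset of $F$.
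>    - Compute $Z_v(y)$ for the heavy $y\in E$ by Lemma 1, in order of increasing scope size.
>    - Let $v'$ be $v$ with this table taken from $u$. Compute $Z_{v'}(y)$ for all light $y$ by Lemma 2.
>    - Set $v\leftarrow v'$.
> 3. Return $Z_v(\emptyset)$.

**Lemma 3.** Algorithm 1 returns $Z_u(\emptyset)$ using at most $DN^3$ calls and $O(SD^2N^4)$ other operations. It divides only by table entries of $u^0$.

*Proof.* At the start of each iteration all light marginals at $v$ are known. The set $E$ is closed under restriction, so Lemma 1 always has the values it needs. It also contains every assignment needed by Lemma 2. At the end $v=u$.

A table on $F$ has at most $N$ entries. Hence $2^{|F|}\le N$, and there are at most $N^2$ assignments to subsets of $F$. It follows that $|E|\le DN^2$, and that every scope $B$ occurring in $E$ satisfies $2^{|B|}\le 2^{b+|F|}\le DN$. Summing over at most $N$ iterations gives the bounds. ∎

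### B. Extracting rules from a scheme

A call must work without the stored numbers, which may be hard to compute. Our plan is to solve for a substitute that reproduces the known answers. The equations can be singular at the true solution, so we perturb them. This is the reason for the limit in Definition 2.

Below, a *program* is a straight-line program over $\mathbb C$ with divisions. It is *defined* at a point if it does not divide by zero there.

**Lemma 4 (Prediction).** Let $z_1,\dots,z_{S+1}$ be polynomials in $u$. Let $R_1,\dots,R_{S+1}$ be programs of length at most $T$ in $u$ and $s=(s_1,\dots,s_S)$. Suppose that for every $u$ in a Zariski-dense set there is an $s$ at which all the programs are defined and $R_j(u,s)=z_j(u)$ for all $j$.

Then there are an index $i$ and a nonzero polynomial $H$ with the following property. For every $v$ with $H(v)\ne0$ and all small $\varepsilon\neq 0$, there is a program $P_\varepsilon$ of length $O(NS^2T)$ such that

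$$
P_\varepsilon(u,z_1(u),\dots,z_{i-1}(u))
$$

is defined at $u=v$, and its Taylor coefficients of order at most $N$ at $v$ tend to those of $z_i$ as $\varepsilon\to0$.

*Proof.* **An equation for $z_i$.** The $R_j$ are $S+1$ rational functions of $S$ variables over $\mathbb C(u)$, so they are algebraically dependent over that field. Keep a minimal dependent subfamily, in its original order, and renumber it $R_1,\dots,R_m$. There is an irreducible polynomial $\Phi(u,t_1,\dots,t_m)$ with $\Phi(u,R(u,s))=0$. By minimality it involves every $t_j$. By density, $\Phi(u,z(u))=0$ identically.

Let $i$ be least such that $\Phi(u,z_1,\dots,z_i,t_{i+1},\dots,t_m)$ is the zero polynomial. Write $\Phi(u,p;t)$, with $t$ in position $i$ and $p\in\mathbb C^{m-1}$ in the other positions. By the choice of $i$, there are constants $c_j$ such that, for

$$
p(u)=(z_1(u),\dots,z_{i-1}(u),c_{i+1},\dots,c_m),
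$$

the polynomial $\Phi(u,p(u);t)$ is nonzero. It vanishes at $t=z_i(u)$, so

$$
\Phi(u,p(u);t)=(t-z_i(u))^\kappa\,\Phi^*(u,t),
$$

where $\kappa\ge1$ and $\Phi^*(u,z_i(u))$ is a nonzero polynomial.

**Regular points.** Let $\Omega$ be the set of $(u,s)$ where the programs are defined and the Jacobian of $(R_j)_{j\ne i}$ with respect to $s$ has rank $m-1$. These $m-1$ functions are algebraically independent over $\mathbb C(u)$, so $\Omega$ is a nonempty Zariski-open set.

The image of $\Omega$ under $(u,s)\mapsto(u,R(u,s))$ is constructible and has dimension $k+m-1$. It therefore contains a dense open subset of the irreducible hypersurface $\Phi=0$. The points of this hypersurface that are outside the image, or satisfy $\partial\Phi/\partial t=0$, lie in a variety of smaller dimension. Its projection to the coordinates $(u,p)$ lies in the zero set of a nonzero polynomial $G$. Thus:

$(*)$ If $G(u,p)\ne0$, then every root $t$ of $\Phi(u,p;t)$ is simple, and $(p;t)=R(u,s)$ for some $(u,s)\in\Omega$.

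**Perturbation.** Choose $e\in\mathbb C^{m-1}$ such that $G(u,p(u)+e)$ is a nonzero polynomial. Write

$$
G(u,p(u)+\varepsilon e)=\varepsilon^\rho G^*(u,\varepsilon),
$$

with $G^*(u,0)$ nonzero, and put $H(u)=\Phi^*(u,z_i(u))\,G^*(u,0)$.

Let $H(v)\ne0$. There are a closed polydisc $U$ centered at $v$ and a $\delta>0$ such that, for all $u\in U$, we have $\Phi^*(u,t)\ne0$ when $|t-z_i(u)|\le\delta$, and $G^*(u,\varepsilon)\ne0$ when $|\varepsilon|\le\delta$.

By Rouché's theorem, for small $\varepsilon\ne0$ the polynomial $\Phi(u,p(u)+\varepsilon e;t)$ has exactly $\kappa$ roots within distance $\delta$ of $z_i(u)$, for every $u\in U$. The same holds with any smaller radius once $\varepsilon$ is small enough, so these roots tend to $z_i(u)$ uniformly. They are simple by $(*)$. As the polydisc is simply connected, one of them can be chosen as a holomorphic function $\psi_\varepsilon$ on its interior. By Cauchy's estimates, the Taylor coefficients of $\psi_\varepsilon$ at $v$ tend to those of $z_i$.

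**Newton iteration.** Fix such an $\varepsilon$. By $(*)$, there is $(v,s^0)\in\Omega$ with $R(v,s^0)=(p(v)+\varepsilon e;\psi_\varepsilon(v))$. Select $m-1$ coordinates of $s$ whose Jacobian matrix $M$ at this point is invertible, and freeze the others at their values in $s^0$. The implicit function theorem gives a holomorphic $s(u)$ near $v$ with $s(v)=s^0$ and

$$
(R_j(u,s(u)))_{j\ne i}=p(u)+\varepsilon e.
$$

Then $R_i(u,s(u))$ is a root of $\Phi(u,p(u)+\varepsilon e;t)$ that equals the simple root $\psi_\varepsilon(v)$ at $v$. Hence it equals $\psi_\varepsilon(u)$ near $v$.

Starting from $s^0$, apply $N$ times the update

$$
s\leftarrow s-M^{-1}\Big((R_j(u,s))_{j\ne i}-p(u)-\varepsilon e\Big)
$$

to the selected coordinates. Every iterate equals $s^0$ at $u=v$, so the programs are defined there. Initially the error $s-s(u)$ vanishes at $v$, and each update raises its order of vanishing by at least one. A final evaluation of $R_i$ therefore agrees with $\psi_\varepsilon$ through order $N$. This program reads only $u,z_1,\dots,z_{i-1}$ and has length $O(N(mT+m^2))=O(NS^2T)$. ∎

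### C. The largest possible speed-up

We can now prove the main result.

**Theorem 1.** For every network, every workload $W$, and every scheme for $W$ with space $S$ and time $T$,

$$
L=O\big(N^6\,D(W,S)^3\big)\cdot T,
$$

with an absolute implied constant. In particular, the speed-up is at most $N^{O(b(W,S)+1)}$.

*Proof.* If no set is heavy, summing over all full assignments gives $L=O(ND)$. So assume that (1) holds.

There are finitely many ways to choose one path in each tree of the scheme. One such choice is therefore followed on a Zariski-dense set of inputs. Dropping the tests along these paths leaves one program of length at most $T$ per query.

For each heavy $y$, take $S+1$ members of $W$ inside its scope, sorted by size, and apply Lemma 4 to the corresponding restrictions of $y$. This gives a rule for $y$ and a polynomial $H_y$. Each $\tau_y$ is an invertible linear map, so we can choose $u^0$ with nonzero table entries and with $H_y(\tau_y(u^0))\ne0$ for all heavy $y$.

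Run Algorithm 1 in the finite-dimensional algebra of power series in $u-u^0$ truncated after degree $N$. Say that a tuple in this algebra has *cost* at most $\ell$ if it is a limit of tuples computed by programs of length at most $\ell$ that divide only by units.

Each call is made at a point $\pi(u)$, where $\pi$ is affine and $\pi(u^0)=\tau_y(u^0)$. Substituting $\pi$ in Lemma 4 shows that the result of the call is the limit of the programs $P_\varepsilon$ applied to its arguments. For fixed $\varepsilon$, the program is continuous near these arguments, because its divisors are units. So we may first choose $\varepsilon$ and then approximate the arguments closely enough. It follows that a call adds only $O(NS^2T)$ to the cost of the tuple of all values computed so far.

By Lemma 3 and (1), the output has cost

$$
O(DN^4S^2T+SD^2N^4)=O(N^4D^3T).
$$

Finally, represent each truncated series by its $N+1$ homogeneous components, following Strassen [18]. Each operation then takes $O(N^2)$ additions, subtractions and multiplications. This includes division by a unit, whose constant term is a nonzero constant. Since $Z_u(\emptyset)$ has degree at most $N$, the sum of the output components converges to it. Separating real and imaginary parts costs a constant factor. ∎

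The exponential dependence on the width is necessary. In the next statement we assume that $W$ is closed under subsets, as is natural when a query returns a whole marginal table.

**Theorem 2.** Let $W$ be a nonempty workload on $n$ variables, closed under subsets, whose members have size at most $r$. For every $S\ge1$ there are a network with $N=4n$, a positive weight $\mu$, and a scheme with space $S$ whose speed-up is $\Omega(2^{b(W,S)}/(n+2^r))$.

*Proof.* Take binary variables and no edges. Let $B$ be a light set of size $b$, and let $\mu$ depend only on $x_B$. For each $A\in W$ with $A\subseteq B$, store

$$
\sum_{x_B:\ x_A=\mathbf 1}\mu(x_B)\prod_{j\in B}\theta_j(x_j)\lambda_j(x_j).
$$

These are at most $S$ numbers. For any query of $W$, the sum over $x_B$ follows from at most $2^r$ of them by inclusion–exclusion. Each variable outside $B$ contributes one easily computed factor. Hence $T=O(n+2^r)$.

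Programs of length at most $\ell$ have finitely many shapes and at most $2\ell$ constants. Their outputs, and all limits of these, thus lie in an algebraic set of dimension at most $2\ell$. The map from $\mu\in\mathbb R^{2^b}$ to $Z_u(\emptyset)$ is linear and injective. So $L\ge2^{b-1}$ for almost every $\mu$. ∎

Both bounds are explicit for the uniform workload.

**Corollary 1.** For $W_r$, every scheme has speed-up at most $N^{O(rS^{1/r})}$. For fixed $r$ and $S\le n^r$, some model attains a speed-up of $\Omega(2^{S^{1/r}}/n)$.

*Proof.* Either $b<r$, or $(b/r)^r\le\binom br\le S$. In both cases $b\le rS^{1/r}$. Conversely, a set of size $j$ has at most $(j+1)^r$ subsets of size at most $r$, so $b\ge\lfloor S^{1/r}\rfloor-1$. ∎

On hard networks, this leaves little room to improve on storing every answer.

**Corollary 2.** Fix $r$. Consider networks with $N=n^{O(1)}$ and $L\ge2^{n^{1-o(1)}}$, and schemes with $T\le\sqrt L$. Then $S\ge|W|/n^{o(1)}$ for $W=W_r$. The same holds with high probability if $W$ includes each $r$-set independently with a common probability and has expected size $n^{1+\Omega(1)}$.

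*Proof.* By Theorem 1, some set of size $j$ is light, where $j=n^{1-o(1)}$ depends only on the network. Every $j$-set contains $n^{r-o(1)}$ members of $W_r$. In the random case, a $j$-set contains $\mathbb E|W|/n^{o(1)}=\omega(n)$ members in expectation. A Chernoff bound and a union bound over at most $2^n$ sets show that all $j$-sets contain at least half that number, and that $|W|\le 2\,\mathbb E|W|$. ∎

By the dimension count in Theorem 2, the hardness condition on $L$ holds for almost every weight $\mu$ on all $n$ variables.

## V. Extensions

### A. Space budgets in bits

We now allow arbitrary bit manipulation. Let $\mu=1$, and call an input *$w$-bit* if all table entries are multiples of $2^{-w}$ in $[0,1]$. A *bit scheme* stores an arbitrary string $g(u)\in\{0,1\}^S$. For each query $y$ of $W$, a Boolean circuit of size $T$ computes the integer $2^{2nw}Z_u(y)$ from $(u,g(u))$, for every $w$-bit input. Up to polynomial overhead, this includes deterministic word-RAM data structures.

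We will run Algorithm 1 on polynomial curves over a finite field, guessing and checking the result of each call. In this subsection, light and heavy refer to the budget $2S$, and logarithms are binary.

**Reduction modulo a prime.** Put $d=6N$, and let $q$ be a prime with

$$
10^4S^2N^4\le q<2^w/N. \tag{3}
$$

Write $Q=q-1$. Identify each element of $\mathbb F_q$ with the unique number $j2^{-w}$, $1\le j\le q$, that is congruent to it. By (3), every point of $\mathbb F_q^k$ then represents a valid $w$-bit input. Reducing and rescaling the outputs of the circuits gives $Z_u(y)$ over $\mathbb F_q$.

A *curve* is a vector $V\in\mathbb F_q[\gamma]^k$ of degree at most $d$. A random curve is *spread* if the points $V(\gamma)$, $\gamma\ne0$, are uniform and $d$-wise independent. We use the tail bound of Bellare and Rompel [19]: for even $d\ge4$, a sum of $Q$ variables in $[0,1]$ that are $d$-wise independent deviates from its mean by at least $a$ with probability at most $2(Qd/a^2)^{d/2}$.

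**Lemma 5 (Certified prediction).** Every heavy $y$ has a rule $A_1,\dots,A_i$ and a randomly chosen nondeterministic test of size $(TNSwq)^{O(1)}$ with the following property. The test reads a curve $V$, the polynomials $Z_V(y_{A_l})$ for $l<i$, and a polynomial $P$ of degree at most $Nd$. If $V$ is spread and independent of the test, then with probability at least $1-6\cdot2^{-d}$ the test accepts $P=Z_V(y_{A_i})$ and no other polynomial.

*Proof.* Take distinct members $A_1,\dots,A_{2S}$ of $W$ inside the scope of $y$, sorted by size. Let $z_l(u)=Z_u(y_{A_l})$, and let $R_l(u,s)\in\mathbb F_q$ be the answer that the scheme gives to this query when the stored string is $s$. Define

$$
a_j(u)=\big|\{s\in\{0,1\}^S: R_l(u,s)=z_l(u)\text{ for all }l\le j\}\big|,
\qquad h_j=\mathbb E_u\log a_j(u),
$$

with $u$ uniform in $\mathbb F_q^k$. We have $2^S=a_0\ge\dots\ge a_{2S}\ge1$. Hence some $i$ satisfies $h_{i-1}-h_i\le1/2$, and this $i$ defines the rule.

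By the tail bound, for each $j\in\{i-1,i\}$ the average of $\log a_j(V(\gamma))$ over $\gamma\ne0$ is within $0.05$ of $h_j$, except with probability at most

$$
2(400S^2d/Q)^{d/2}\le2\cdot2^{-d}.
$$

Assume that both averages are this close.

Let $\Sigma(P)$ be the set of tuples $(s_\gamma)_{\gamma\ne0}$ such that, for every $\gamma\neq 0$,

$$
R_l(V(\gamma),s_\gamma)=z_l(V(\gamma))\quad(l<i),
\qquad R_i(V(\gamma),s_\gamma)=P(\gamma).
$$

The correct polynomial $P^*=z_i(V)$ has $\log|\Sigma(P^*)|\ge Q(h_i-0.05)$.

Any other $P$ differs from $P^*$ at no fewer than $Q-Nd\ge0.9Q$ nonzero points. At such a point, the number of choices for $s_\gamma$ is at most $a_{i-1}-a_i\le a_{i-1}^2/(4a_i)$. At the remaining points it is $a_i\le a_{i-1}^2/a_i$. Therefore

$$
\log|\Sigma(P)|\le Q\big(2(h_i+0.55)-(h_i-0.05)-1.8\big)=Q(h_i-0.65).
$$

There are $q^{Nd+1}\le2^{0.1Q}$ polynomials $P$, since $(6N^2+1)\log q\le7N^2\sqrt q\le0.07q$. So the union of the sets $\Sigma(P)$ with $P\ne P^*$ has size at most $2^{Q(h_i-0.55)}$.

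Choose a uniformly random affine map $\eta:\mathbb F_2^{SQ}\to\mathbb F_2^\ell$, where $\ell=\max\{0,\lfloor Q(h_i-0.3)\rfloor\}$. The test guesses a tuple and checks that it belongs to $\Sigma(P)$ and is mapped to zero by $\eta$.

By a union bound, some wrong polynomial is accepted with probability at most $2^{1-Q/4}$. If $\ell=0$, then $P^*$ is always accepted. Otherwise, pairwise independence and Chebyshev's inequality show that it is rejected with probability at most $2^\ell/|\Sigma(P^*)|\le2^{-Q/4}$. Both error probabilities are below $2^{-d}$. ∎

**Theorem 3.** There is an absolute constant $c$ such that the following holds for every network with $\mu=1$ and every workload $W$. If $w\ge c\log(NS)$ and $W$ has a bit scheme with space $S$ and size $T$, then a nondeterministic circuit of size

$$
\big(T\,N\,w\,D(W,2S)\big)^{O(1)}
$$

recognizes the pairs $(u,Z_u(\emptyset))$ in which $u$ is a $w$-bit input.

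*Proof.* Write $D=D(W,2S)$. If no set is heavy, direct summation suffices. Otherwise $S<D$ by (1). For large enough $c$, Chebyshev's estimates give $Nw$ primes of magnitude $(NSw)^{O(1)}$ that satisfy (3). The integer $2^{2nw}Z_u(\emptyset)$ lies in $[0,2^{2nw}]$, so it is enough to certify its residue modulo each of these primes.

Fix one such $q$ and an input $u$. Choose a uniformly random curve $V^0$. Let $V^1=u+\gamma V'$, where $V'$ is independent and uniform of degree less than $d$. Run Algorithm 1 over $\mathbb F_q[\gamma]$, with base point $V^0$ and input $V^1$. Lemmas 1 and 2 are polynomial identities, and their divisions are exact in this ring. All marginals have degree at most $Nd$. Evaluating the output at $\gamma=0$ gives $Z_u(\emptyset)$ modulo $q$.

Guess the result of each call and check it by Lemma 5. The curve of a call takes each coordinate from $V^0$ or $V^1$ and doubles some coordinates. It is therefore spread, and it does not depend on the guesses. There are at most $DN^3\le2^{3N}$ calls. Each table entry of $V^0$ is the zero polynomial with probability $q^{-d-1}$. So, except with probability at most

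$$
6\cdot2^{3N-d}+Nq^{-d-1}<1/4,
$$

the correct guesses are all accepted, and in any other run the first wrong guess is rejected. In that case exactly the correct residue can be certified.

Take $O(Nw)$ independent copies and accept a residue if a majority certify it. By a Chernoff bound and a union bound over the at most $(2^w+1)^N$ inputs, one choice of the randomness works for all inputs. Fix this choice and hardwire the light marginals of the curves $V^0$. ∎

The following consequence concerns the setting of [1], with no evidence and no weight $\mu$.

**Corollary 3.** Fix $r\ge1$ and $0<\alpha<1$. Suppose that binary Bayesian networks with $n$ nodes, in-degree at most two and $O(\log n)$-bit probabilities can be preprocessed, in unlimited time, into $n^{\alpha r}$ bits. Suppose that from these bits and the network, every marginal on at most $r$ variables can be computed exactly in time $2^{n^\alpha}$. Then unsatisfiability of Boolean circuits with $m$ gates has nondeterministic circuits of size $2^{O(m^\alpha\log^2m)}$.

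*Proof.* Valiant [20] gives a circuit of fan-in two and size $n=O(m\log m)$ that simulates any $m$-gate circuit when its program bits are suitably set. Use its graph as a network. Take deterministic gates and program bits, uniform input bits, and evidence that the output is $1$. For this input, $Z_u(\emptyset)=0$ exactly when the simulated circuit is unsatisfiable.

We obtain a bit scheme for $W_r$ on this graph, valid for all $w$-bit inputs, by absorbing the likelihoods into new nodes. Add a chain $O_1,\dots,O_n$, where $O_0$ denotes the constant $1$, with

$$
\Pr(O_j=1\mid O_{j-1},X_j)=O_{j-1}\lambda_j(X_j).
$$

For each $j$ and $a\in\{0,1\}$, add the node $Y_{j,a}=[X_j=a]\wedge O_n$. The result is an ordinary network with $4n$ nodes and in-degree at most two. In it, $Z_u(\emptyset)=\Pr(O_n=1)$. For nonempty $y$, $Z_u(y)$ is the probability that $Y_{j,y_j}=1$ for all $j$ in the scope of $y$.

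The assumed data structure thus gives a bit scheme with $S=O(n^{\alpha r})$, $T=2^{O(n^\alpha)}$ and $w=\lceil c\log(NS)\rceil=O(\log n)$. Since $b(W_r,2S)=O(n^\alpha)$, Theorem 3 gives circuits of size $2^{O(n^\alpha\log n)}$. ∎

Now assume that for no $\beta<1$ does circuit unsatisfiability have nondeterministic circuits of size $2^{O(m^\beta)}$. This is a nonuniform, nondeterministic form of the satisfiability hypothesis of Stearns and Hunt [21]. The recently announced subexponential algorithms for satisfiability do not contradict it, as they save no fixed power of the input size in the exponent [22], [23].

Under this assumption, space $n^{r-\varepsilon}$ and query time $2^{n^{1-\varepsilon}}$ cannot be achieved together for any $\varepsilon>0$. Since there are only $O(n^r)$ queries, storing all answers is optimal up to a factor $n^{o(1)}$ and the length of one answer.

### B. Networks without evidence

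Lemma 1 needs the freedom to reweight a variable. A scheme that never sees evidence can exploit normalization, for example by discarding variables that are not ancestors of the query. A bound for every graph still holds in this case, for smaller queries.

**Theorem 4.** Consider a network of in-degree at most $p$, with $\mu=1$ and all likelihoods fixed to $1$, and let $r\ge1$. Suppose that a scheme with space $S$ and time $T$ answers all queries on at most $a+r(p+1)$ variables, for all positive conditional probability tables. Then for every assignment $y$ to at most $a$ variables, the polynomial $\Pr(y)$ has border complexity at most $T\cdot N^{O(rS^{1/r})}$.

*Proof.* Let $u_1,\dots,u_k$ now denote the free entries of the conditional probability tables. The polynomial $f(u)=\Pr(y)$ is affine in each table, and hence multilinear.

Let $I$ be a set of at most $r$ coordinates. If two of them lie in the same table, then $\partial_If=0$. Otherwise, $\partial_If$ is a signed sum of $2^{|I|}$ terms

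$$
\frac{\Pr(y\cup z_1\cup\dots\cup z_{|I|})}{\theta(z_1)\cdots\theta(z_{|I|})}.
$$

Here each $z_l$ assigns values to a node and its parents, and $\theta(z_l)$ is either the differentiated entry or the omitted entry of the same conditional distribution. Inconsistent assignments contribute zero. The scheme supplies all the numerators.

Write $f(u)=\sum_{x\in\{0,1\}^k}\mu'(x)u^x$. Consider the edgeless network on $k$ binary variables with weight $\mu'$, tables $\theta'_j,\lambda'_j$, and marginals $Z'$. Put $\omega_j(t)=\theta'_j(t)\lambda'_j(t)$ and $u_j=\omega_j(1)/\omega_j(0)$. Then

$$
Z'(x_I=\mathbf 1)=\Big(\prod_{j=1}^k\omega_j(0)\Big)\Big(\prod_{j\in I}u_j\Big)\partial_If(u).
$$

The other marginals on at most $r$ variables follow by inclusion–exclusion. This is a scheme for $W_r$ with space $S$ and time $O(4^r(T+N))$. It is correct on the nonempty open set where $u$ describes positive tables.

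Apply Corollary 1 to this scheme, and recover $f$ from $Z'(\emptyset)$ by setting $\theta'_j=(1/2,1/2)$ and $\lambda'_j=(2,2u_j)$. ∎

### C. Expected query cost

The objective in [1] is an expectation over queries. Suppose that a query asks for the whole table on a random set $A$, and that a scheme with space $S$ produces it in time $T_A$, counting its outputs. For $0<\delta\le1$, let $W^\delta$ consist of the sets $B$ with $\Pr(A\supseteq B)\ge\delta$.

**Corollary 4.** For every such $\delta$,

$$
\mathbb E[T_A]=\Omega\!\left(\frac{\delta L}{N^6\,D(W^\delta,S)^3}\right).
$$

*Proof.* Each $B\in W^\delta$ lies in some $A$ with $T_A\le\mathbb E[T_A]/\delta$. Summing entries of that table answers any query with scope $B$ in time at most $2T_A$. Apply Theorem 1 to $W^\delta$. ∎

## VI. Conclusions

We have shown that one parameter of the workload and the budget controls the largest possible benefit of materialization. Up to a logarithmic factor in the exponent and polynomial overhead, no scheme gains more than can be gained by caching the queries inside a single set of variables. The upper bound applies to each network separately, whatever is stored.

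Three questions remain open. The first is to close the gap between $2^b$ and $N^{O(b)}$. The second is whether the limit in Theorem 1 and the nondeterminism in Theorem 3 can be removed. The third is to find a corresponding bound for answers with small relative error, which our exact identities do not cover.

## References

[1] C. Aslay, M. Ciaperoni, A. Gionis, and M. Mathioudakis, "Query the model: precomputations for efficient inference with Bayesian networks," arXiv:1904.00079.

[2] M. Ciaperoni, C. Aslay, A. Gionis, and M. Mathioudakis, "Workload-aware materialization of junction trees," arXiv:2110.03475.

[3] S. L. Lauritzen and D. J. Spiegelhalter, "Local computations with probabilities on graphical structures and their application to expert systems," *J. Royal Statistical Society B*, 1988.

[4] B. Kanagal and A. Deshpande, "Indexing correlated probabilistic databases," *SIGMOD*, 2009.

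[5] A. Darwiche, "A differential approach to inference in Bayesian networks," *J. ACM*, 2003.

[6] O. Broadrick, S. Agarwal, G. Van den Broeck, and M. Bläser, "The limits of tractable marginalization," arXiv:2506.12020.

[7] M. Cadoli, F. M. Donini, P. Liberatore, and M. Schaerf, "Preprocessing of intractable problems," *Information and Computation*, 2002.

[8] K. Gajulapalli, A. Golovnev, S. King, and S. Saraogi, "Online orthogonal vectors revisited," arXiv:2605.04798.

[9] I. Goldstein, T. Kopelowitz, M. Lewenstein, and E. Porat, "Conditional lower bounds for space/time tradeoffs," arXiv:1706.05847.

[10] P. Gopalan, N. Nisan, R. A. Servedio, K. Talwar, and A. Wigderson, "Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions," arXiv:1508.02420.

[11] Z. Guo, M. Kumar, R. Saptharishi, and N. Solomon, "Derandomization from algebraic hardness," arXiv:1905.00091.

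[12] R. Raz, "Elusive functions and lower bounds for arithmetic circuits," *Theory of Computing*, 2010.

[13] V. Kabanets and R. Impagliazzo, "Derandomizing polynomial identity tests means proving circuit lower bounds," *Computational Complexity*, 2004.

[14] P. Bürgisser, "The complexity of factors of multivariate polynomials," *Foundations of Computational Mathematics*, 2004.

[15] R. Shaltiel and C. Umans, "Simple extractors for all min-entropies and a new pseudorandom generator," *J. ACM*, 2005.

[16] S. Goldwasser and M. Sipser, "Private coins versus public coins in interactive proof systems," *STOC*, 1986.

[17] J. Feigenbaum and L. Fortnow, "Random-self-reducibility of complete sets," *SIAM J. Computing*, 1993.

[18] V. Strassen, "Vermeidung von Divisionen," *J. Reine Angew. Math.*, 1973.

[19] M. Bellare and J. Rompel, "Randomness-efficient oblivious sampling," *FOCS*, 1994.

[20] L. G. Valiant, "Universal circuits (preliminary report)," *STOC*, 1976.

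[21] R. E. Stearns and H. B. Hunt III, "Power indices and easier hard problems," *Mathematical Systems Theory*, 1990.

[22] MIT Hardness Group et al., "ETH is dead, long live SH," arXiv:2611.02650.

[23] M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi, "After ETH: foundations of subexponential parameterized algorithms," arXiv:2612.03668.
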